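\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\fF}{\mathfrak F}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Mean-Field Stochastic Linear Quadratic Problems with Operator Coefficients: A Sharp Dini Condition for Riccati Solvability}
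\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} For mean-field linear quadratic (LQ) problems with deterministic coefficients, Sun proved that the cost is uniformly convex exactly when two coupled Riccati equations are strongly regularly solvable. We extend this theorem to coefficients and indefinite weights that are bounded operators on square-integrable random variables. Our assumption is that their commutators with the operation of averaging out the noise on a time interval are controlled by a modulus $\omega$ of the size of that interval. If $\int_0^1\omega(h)\,dh/h<\infty$, then uniform convexity is equivalent to the strongly regular solvability of one operator Riccati equation, understood in a weak form, and the optimal control is a state feedback. The gain may be unbounded, but it is bounded at almost every time if $\omega(h)=\sqrt h$. Both thresholds are exact. In particular, every modulus with divergent integral admits a scalar problem with positive weights whose value at a constant initial state is not absolutely continuous in the initial time.

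\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N35, 93E20, 47A68

\section{Introduction}

Fix $T>0$ and a complete probability space carrying a $d$-dimensional Brownian motion $W$. Let $\cF_0$ be a $\sigma$-field that is independent of $W$, contains the null sets and has a separable $L^2$ space. Put $\cF_s=\cF_0\vee\sigma(W(r);r\le s)$. We write $H_s$ for the space of square-integrable $\cF_s$-measurable random vectors or matrices, of whatever size the context requires. The symbols $\ip\cdot\cdot$ and $\|\cdot\|$ refer to $L^2(\Omega)$, so they include the expectation. The state equation is
\begin{equation}\label{state}
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW,\quad s\in[t,T],\qquad X(t)=\xi\in H_t,
\end{equation}
where $X$ takes values in $\R^n$ and $u$ is an adapted square-integrable process in $\R^m$. The cost is
\begin{equation}\label{cost}
J(t,\xi;u)=\ip{GX(T)+2g}{X(T)}+\int_t^T\big[\ell(X,u)+2\ip qX+2\ip\rho u\big]ds,
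\end{equation}
with $\ell(X,u)=\ip{QX}X+2\ip{SX}u+\ip{Ru}u$. The coefficients $A(s),\dots,R(s)$ are bounded linear operators on $H_s$, and $G$ is one on $H_T$. They need not act pointwise on $\Omega$, and no sign is imposed on the weights.

\medskip
{\bf Problem (OLQ).} Given $t\in[0,T)$ and $\xi\in H_t$, minimize $J(t,\xi;u)$ over $u$.
\medskip

The infimum is denoted by $V(t,\xi)$. We write $J^0$ and $V^0$ when $b,\sigma,g,q,\rho$ vanish.

The usual mean-field LQ problem is the case in which each coefficient has the form $M+\bar M\E$ with deterministic matrices $M,\bar M$. Yong \cite{Yong} solved it for positive weights by means of two coupled Riccati equations. Sun \cite[Theorem 5.2]{Sun} then showed that strongly regular solvability of these equations is equivalent to uniform convexity of the cost, and that it yields the optimal control in feedback form. See Li--Sun--Yong \cite{LSY} for closed-loop solvability and L\"u \cite{Lu} for evolution equations. Without mean-field terms, random coefficients were treated by Tang \cite{Tang} and, under uniform convexity, by Sun--Xiong--Yong \cite{SXY}. For one conditional mean field, with coefficients adapted to the conditioning filtration, the problem still splits in two \cite{Pham,MWY,HFG,GWW}. Xiong--Xu \cite{XX} and Shao--Xu--Zhang \cite{SXZ} used Lagrange multipliers for random coefficients that allow no such splitting.

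Problem (OLQ) was introduced by Wei--Yong--Yu \cite{WYY}, who characterized its open-loop solvability. The work closest to ours is that of Wei--Yong \cite{WY}. They observe that It\^o's formula fails for quadratic forms that are nonlocal on $\Omega$, and they solve linear backward equations by a triple of operators. Under positivity conditions they characterize closed-loop solvability by a Lyapunov equation and a stationarity condition. Their Riccati equation contains a prescribed diffusion-weight map. It is linked to the control problem under a compatibility condition (RC) on the solution, and it is solved under a condition (PI) that ensures compatibility at each step of a policy iteration. Two questions remain. Can Sun's equivalence be proved for operator coefficients from a condition on the data alone? If so, how weak can that condition be?

We answer these questions as follows. For an interval $I$, let $\E^I$ average out the increments of $W$ on $I$. Suppose that the commutators of the coefficients with $\E^I$ have norm $O(\omega(|I|))$, where $\omega$ is nondecreasing and $\omega(h)/\sqrt h$ is nonincreasing.
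\begin{itemize}
\item If $\int_0^1\omega(h)\,dh/h<\infty$, uniform convexity is equivalent to the strongly regular solvability of an operator Riccati equation in the sense of Definition \ref{def-ric}. The solution is unique and gives the optimal feedback (Theorem \ref{main}). The diffusion weight is constructed, and neither positivity nor compatibility is assumed.
\item For every such $\omega$ with divergent integral, the equivalence fails for some scalar problem with positive weights. In that problem $s\mapsto V^0(s,1)$ is not even absolutely continuous (Theorem \ref{sharp}). In particular, Sun's theorem is false for arbitrary operator coefficients.
\item The optimal gains are bounded operators at almost every time, for all uniformly convex problems of the class, exactly when $\omega(h)=O(\sqrt h)$ (Theorem \ref{main} and Proposition \ref{unbounded}).
\end{itemize}
In Sun's setting the commutators vanish, and we recover his theorem. The Dini class also contains any finite number of correlated common noises, delayed conditional expectations, arbitrary operators on the $\cF_0$-variable, bounded H\"older functionals of $W$, and all sums and products of these. It need not contain merely measurable random matrices, so the results of \cite{Tang,SXY,XX,SXZ} are not special cases of ours. Nor do we claim that (PI) implies our condition. Sharpness refers to the class defined by $\omega$, and not to each individual problem.

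The main step is to show that an optimal control started at the left end of $I$ has $L^2$ norm $O(\omega(|I|))$ on $I$. Sampled feedback laws on dyadic partitions then converge in operator norm, and the Riccati equation follows in the limit. Several ideas come from elsewhere. The use of a triple of operators and an It\^o-type identity follows \cite{WY}. It has an older analogue in the representation of regular quantum martingales by Parthasarathy--Sinha \cite{PS}, whose hypothesis is of square-root type. Our gains are modelled on zero-class admissible observation operators \cite{JPP}, and their pointwise values on the Lebesgue extension of Weiss \cite{Weiss}. The dyadic summation is in the spirit of the sewing lemma \cite{FP}. The relevance of triangular factorization goes back to Gohberg--Krein \cite{GK}, and Larson \cite{Larson} proved that positive operators without such a factorization exist. Our counterexample is a quantitative form of his phenomenon and borrows the idea of slow rotations from the similarity theory of nests \cite{Andersen,Davidson}.

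Section 2 fixes the assumptions and defines gains. Section 3 constructs the optimal feedback. Sections 4 and 5 prove the two directions of the equivalence. Section 6 proves sharpness, and Section 7 gives examples.

\section{Preliminaries}

Let $\E_s=\E[\,\cdot\,|\cF_s]$. For an interval $I=[s,r]\subset[0,T]$, let $L^p(I)$ be the space of measurable maps $\phi:I\to H_T$ with $\phi(\tau)\in H_\tau$ a.e.\ and finite norm $|\phi|_{p,I}=(\int_I\|\phi\|^p)^{1/p}$, with the usual change for $p=\infty$. We identify such maps with progressively measurable processes, and omit $I$ from the norm when it is the whole interval under discussion. Let $\cX(I)$ be the Banach space of It\^o processes
\[
dX=X_0\,d\tau+X_1\,dW,\qquad \|X\|_I:=\|X(s)\|+|X_0|_{1,I}+|X_1|_{2,I}<\infty .
\]
The subscripts $0$ and $1$ on such a process denote its drift and its diffusion coefficient. Note that $\sup_I\|X\|\le\|X\|_I$. Restriction to a subinterval at most doubles the norm. So does extension to a larger interval, by $\E_\tau X(s)$ on the left and by $X(r)$ on the right.

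An \emph{operator process} is a family of bounded operators $M(s):H_s\to H_s$ such that $s\mapsto M(s)\E_s\zeta$ is measurable for every $\zeta\in H_T$. The letter $c$ denotes constants that may change from line to line.

\medskip
{\bf (H1)} $A,B,C,D,Q,S,R$ are operator processes, $G$ is bounded, and $Q,R,G$ are self-adjoint. The norms of $D$ and $R$ are bounded in time, and for some integrable function $a\ge1$,
\[
\|A\|,\ \|Q\|\le a,\qquad \|B\|,\ \|C\|,\ \|S\|\le\sqrt a .
\]
Moreover $b,q\in L^1[0,T]$, $\sigma,\rho\in L^2[0,T]$ and $g\in H_T$.
\medskip

In \cite{Sun}, $b$ and $q$ belong to the larger space $L^2(\Omega;L^1(0,T))$. That case reduces to (H1) by subtracting the primitive of $b$ from the state and integrating $\int\ip qX$ by parts.

Put $\mu(I)=\int_Ia$. For $I=[s,r]$, let $\E^I$ be the conditional expectation given $\cF_s$ and the increments of $W$ after $r$. By independence, $\E^I$ preserves each $H_\tau$, agrees with $\E_s$ on $H_r$, and commutes with stochastic integration over subintervals of $[r,T]$.

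A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(h)/\sqrt h$ is nonincreasing. Thus $\omega(2h)\le\sqrt2\,\omega(h)$ and $\sqrt{\mu(I)}\le c\,\omega(\mu(I))$. It is a \emph{Dini modulus} if
\[
\vartheta(h):=\int_0^h\frac{\omega(x)}x\,dx<\infty .
\]

{\bf (H2)} There are a modulus $\omega$ and a constant $c$ such that, for every $I=[s,r]\subset[0,T]$, the commutator estimate
\[
\|[M,\E^I]\|\le c\,\omega(\mu(I))
\]
holds for $M=G$ and for the values of $A/a$, $Q/a$, $B/\sqrt a$, $C/\sqrt a$, $S/\sqrt a$, $D$, $R$ at a.e.\ time in $[r,T]$.
\medskip

Since $|I|\le\mu(I)$, it suffices to check (H2) with $\omega(|I|)$. From now on $t\in[0,T)$ is fixed. Uniform convexity is the following condition.

\medskip
{\bf (H3)} There is $\delta>0$ such that $J^0(t,0;u)\ge\delta|u|_2^2$ for all $u\in L^2[t,T]$.

\begin{definition}
A linear map $\Theta:\cX[t,T]\to L^2[t,T]$ is \emph{local} if $\Theta X=0$ a.e.\ on every interval on which $X=0$. It then acts on each $\cX(I)$, $I\subset[t,T]$, by extension and restriction. A \emph{gain} is a bounded local map such that
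\[
|\Theta X|_{2,I}\le\e(|I|)\,\|X\|_I\quad\text{for all $I$ and $X\in\cX(I)$},\qquad\text{where }\lim_{h\to0}\e(h)=0 .
\]
\end{definition}

Every operator process with square-integrable norm is a gain. So is the product of a uniformly bounded operator process with a gain. The next lemma shows that gains give well-posed closed loops and use only the present state.

\begin{lemma}\label{gain}
Let {\rm(H1)} hold and let $\Theta$ be a gain.

{\rm(i)} If $\Theta$ has values in $\R^m$, then for $I=[s,r]\subset[t,T]$, $\xi\in H_s$ and inputs $\beta\in L^1(I)$, $\gamma\in L^2(I)$, the equation
\begin{equation}\label{closed}
dX=[(A+B\Theta)X+\beta]\,d\tau+[(C+D\Theta)X+\gamma]\,dW,\qquad X(s)=\xi,
\end{equation}
has a unique solution in $\cX(I)$. It satisfies $\|X\|_I\le c(\|\xi\|+|\beta|_{1,I}+|\gamma|_{2,I})$, with $c$ independent of $I$.

{\rm(ii)} There are linear operators $\Theta(s)$, defined on subspaces of $H_s$, such that every $X\in\cX[t,T]$ satisfies $X(s)\in\operatorname{dom}\Theta(s)$ and $(\Theta X)(s)=\Theta(s)X(s)$ for a.e.\ $s$.

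{\rm(iii)} If $|\Theta X|_{2,I}^2\le c\mu(I)\|X\|_I^2$ for all $I$ and $X$, then $\Theta$ is an operator process and $\|\Theta(s)\|^2\le ca(s)$ a.e.
\end{lemma}

\begin{proof}
(i) The linear part of the integral equation has norm at most $\mu(I)+\sqrt{\mu(I)}+c\,\e(|I|)$ on $\cX(I)$. It is therefore a contraction on all short intervals. By locality, the solutions on a bounded number of such intervals can be concatenated.

(ii) Regard $\xi\in H_s$ as a constant element of $\cX[s,T]$. Put $\Theta_h(s)\xi=h^{-1}\E_s\int_s^{s+h}\Theta\xi\,d\tau$, and let $\Theta(s)\xi$ be the limit as $h\downarrow0$ when it exists. With $I=[s,s+h]$,
\[
\Big\|\frac1h\E_s\int_I\Theta X\,d\tau-\Theta_h(s)X(s)\Big\|\le\frac{\e(h)}{\sqrt h}\big(|X_0|_{1,I}+|X_1|_{2,I}\big).
\]
This gives the assertion at every common Lebesgue point of $\Theta X$, $\|X_0\|$ and $\|X_1\|^2$.

(iii) Here $\limsup_{h\downarrow0}\|\Theta_h(s)\|^2\le ca(s)$ a.e. Apply (ii) to the martingales $\E_s\zeta$, with $\zeta$ in a countable dense subset of $H_T$. It shows that $\operatorname{dom}\Theta(s)$ is dense for a.e.\ $s$, hence equal to $H_s$ by the uniform bound. Measurability also follows from (ii).
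\end{proof}

Taking $\Theta=0$ shows that \eqref{state} is well posed. The same contraction argument, with the martingale representation theorem, gives existence, uniqueness and the $\cX$-estimate for the linear backward equations below; compare \cite{WYY}.

\section{Open-Loop Optimal Controls and Their Feedback Representation}

In this section and the next, $b,\sigma,g,q,\rho$ vanish. Let $\cJ_s(p,p')$ be the symmetric bilinear form of $J^0(s,\cdot\,;\cdot)$ on pairs $p=(\xi,u)\in H_s\times L^2[s,T]$, with $|p|=\|\xi\|+|u|_2$. It is bounded uniformly in $s$. We write $\ell(X,u;X',u')$ for the symmetric bilinear form of $\ell$.

Assume (H1) and (H3). Extending controls by zero shows that (H3) holds at every $s\in[t,T]$ with the same $\delta$. Hence each $(s,\xi)$ has a unique optimal control $u^{s,\xi}$. It is linear in $\xi$ and is characterized by
\begin{equation}\label{euler}
\cJ_s\big((\xi,u^{s,\xi}),(0,u')\big)=0\qquad\text{for all }u' .
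\end{equation}
Also $V^0(s,\xi)=\ip{P(s)\xi}\xi$ for uniformly bounded self-adjoint operators $P(s)$, and $P(T)=G$. Let $X^{s,\xi}$ be the optimal state, and let $(Y^{s,\xi},Z^{s,\xi})$ solve
\[
dY=-(A^*Y+C^*Z+QX^{s,\xi}+S^*u^{s,\xi})\,d\tau+Z\,dW,\qquad Y(T)=GX^{s,\xi}(T).
\]
We call $(X,u,Y,Z)^{s,\xi}$ the \emph{optimal quadruple} and put $w^{s,\xi}=(u^{s,\xi},Z^{s,\xi})$. The $\cX$-norms of $X,Y$ and the $L^2$-norm of $w$ are at most $c\|\xi\|$.

\begin{proposition}\label{opt}
Let {\rm(H1)} and {\rm(H3)} hold, and let $(X,u,Y,Z)$ be the optimal quadruple of $(s,\xi)$. Then
\begin{equation}\label{stat}
B^*Y+D^*Z+SX+Ru=0 .
\end{equation}
Let $I=[r_1,r_2]\subset[s,T]$, $u'\in L^2(I)$ and $X'\in\cX(I)$, with $X'_0=AX'+Bu'+\beta$ and $X'_1=CX'+Du'+\gamma$. Then
\begin{equation}\label{dual}
\ip Y{X'}\Big|_{r_1}^{r_2}+\int_I\ell(X,u;X',u')\,d\tau=\int_I\big[\ip Y\beta+\ip Z\gamma\big]d\tau .
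\end{equation}
For $r\in[s,T]$, the restriction of the quadruple to $[r,T]$ is the optimal quadruple of $(r,X(r))$, and
\begin{equation}\label{YP}
Y(r)=P(r)X(r),\qquad \ip{Y(r)}{\xi'}=\cJ_r\big((X(r),u),(\xi',u')\big)\quad\text{for all }(\xi',u').
\end{equation}
\end{proposition}

\begin{proof}
It\^o's product rule gives \eqref{dual} with the extra term $\int_I\ip{B^*Y+D^*Z+SX+Ru}{u'}$ on the right. Take $I=[s,T]$, $X'(s)=0$ and $\beta=\gamma=0$. Then \eqref{euler} gives \eqref{stat}, and hence \eqref{dual}. The choice $I=[r,T]$, $\beta=\gamma=0$ gives the second identity in \eqref{YP}. With $\xi'=0$ it shows that $u$ is optimal for $(r,X(r))$. With $u'=u^{r,\xi'}$ it gives $Y(r)=P(r)X(r)$.
\end{proof}

Assumption (H2) is used only through the following lemma.

\begin{lemma}\label{comm}
Let {\rm(H1)--(H2)} hold and $I=[s,r]$. For $p,p'\in H_r\times L^2[r,T]$,
\[
|\cJ_r(\E^Ip,p')-\cJ_r(p,\E^Ip')|\le c\,\omega(\mu(I))\,|p|\,|p'| .
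\]
\end{lemma}

\begin{proof}
Let $X^p$ be the state on $[r,T]$ generated by $p=(\xi,u)$. Since $\E^I$ commutes with stochastic integration there, $\E^IX^p-X^{\E^Ip}$ solves \eqref{closed} with $\Theta=0$, zero initial value, and
\[
\beta=[\E^I,A]X^p+[\E^I,B]u,\qquad\gamma=[\E^I,C]X^p+[\E^I,D]u .
\]
Its norm is thus at most $c\,\omega(\mu(I))|p|$. In $\cJ_r(\E^Ip,p')$, first replace $X^{\E^Ip}$ by $\E^IX^p$. Next move the self-adjoint operator $\E^I$ across $G,Q,S,S^*,R$. Finally replace $\E^IX^{p'}$ by $X^{\E^Ip'}$. Each step makes an error of the stated size.
\end{proof}

\begin{proposition}\label{short}
Let {\rm(H1)--(H3)} hold. For $I=[s,r]\subset[t,T]$ and $\xi\in H_s$,
\[
|w^{s,\xi}|_{2,I}\le c\,\omega(\mu(I))\,\|\xi\| .
\]
\end{proposition}

\begin{proof}
Write $\omega_I=\omega(\mu(I))$ and drop the superscripts. Split $u=u^\circ+u'$, where $u^\circ=\mathbf 1_{(r,T]}\E^Iu$. Then $u'=u$ on $I$ and $\E^Iu'=0$ on $(r,T]$. Let $X^\circ$ and $X'$ be the states generated from time $s$ by $(\xi,u^\circ)$ and $(0,u')$. Since $u^\circ=0$ on $I$, and since $\E^I=\E_s$ on $H_r$,
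\[
\|X^\circ(r)-\xi\|\le c\sqrt{\mu(I)}\,\|\xi\|,\qquad
\|\E^IX'(r)\|=\Big\|\E_s\int_I(AX'+Bu')\,d\tau\Big\|\le c\sqrt{\mu(I)}\,|u'|_2 .
\]
On $[r,T]$ consider the pairs $p=(\xi,u^\circ)$ and $p'=(X'(r),u')$. They satisfy $\E^Ip=p$ and $|\E^Ip'|\le c\,\omega_I|u'|_2$. By Lemma \ref{comm}, $|\cJ_r(p,p')|\le c\,\omega_I\|\xi\|\,|u'|_2$. Now
\[
\cJ_s\big((\xi,u^\circ),(0,u')\big)=\int_I\big[\ip{QX^\circ}{X'}+\ip{SX^\circ}{u'}\big]d\tau+\cJ_r(p,p')+\cJ_r\big((X^\circ(r)-\xi,0),p'\big),
\]
and all three terms obey the same bound. By (H3) and \eqref{euler},
\[
\delta|u'|_2^2\le\cJ_s\big((0,u'),(0,u')\big)=-\cJ_s\big((\xi,u^\circ),(0,u')\big)\le c\,\omega_I\|\xi\|\,|u'|_2 .
\]
Hence $|u|_{2,I}\le|u'|_2\le c\,\omega_I\|\xi\|$. It also follows that $(X(r),u)$ is within $c\,\omega_I\|\xi\|$ of $p$.

Let $\zeta=\int_IZ\,dW$, so that $\E^I\zeta=0$. By \eqref{YP} and Lemma \ref{comm},
\[
|\ip{Y(r)}\zeta|=\big|\cJ_r\big((X(r),u),(\zeta,0)\big)\big|\le c\,\omega_I\|\xi\|\,\|\zeta\| .
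\]
Moreover $\zeta=Y(r)-Y(s)-\int_IY_0\,d\tau$, where $\ip{Y(s)}\zeta=0$ and $|Y_0|_{1,I}\le c\sqrt{\mu(I)}\|\xi\|$. Pairing with $\zeta$ gives $|Z|_{2,I}=\|\zeta\|\le c\,\omega_I\|\xi\|$.
\end{proof}

Let $\pi_k$ be the partition of $[t,T]$ into $2^k$ closed intervals, called cells, of equal mass $h_k=2^{-k}\mu([t,T])$. These partitions are nested, and their mesh tends to zero because $a\ge1$.

\begin{theorem}\label{feedback}
Let {\rm(H1)--(H3)} hold with a Dini modulus. Then there is a gain $\Psi=(\Theta,\Upsilon)$ such that
\begin{equation}\label{rep}
u^{s,\xi}=\Theta X^{s,\xi},\quad Z^{s,\xi}=\Upsilon X^{s,\xi}\quad\text{on }[s,T],\qquad\text{for all }s\in[t,T),\ \xi\in H_s .
\end{equation}
It satisfies $|\Psi X|_{2,I}\le c\,\vartheta(\mu(I))\|X\|_I$ for every interval $I\subset[t,T]$.
\end{theorem}

\begin{proof}
For $X\in\cX[t,T]$ define $\Psi_kX=w^{s,X(s)}$ on each cell $K=[s,r]$ of $\pi_k$. Let $s'$ be the point of $\pi_{k+1}$ inside $K$. Then $\Psi_{k+1}X-\Psi_kX$ vanishes on $[s,s']$. By Proposition \ref{opt} and linearity, on $[s',r]$ it equals $w^{s',\zeta_K}$, where $\zeta_K=X(s')-X^{s,X(s)}(s')$. Comparing both terms with $X(s)$, and using the state equation for the second, we get
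\[
\|\zeta_K\|\le|X_0|_{1,K}+|X_1|_{2,K}+c\big(\sqrt{h_k}\,\|X(s)\|+|\Psi_kX|_{2,K}\big).
\]
Fix a cell $I$ of $\pi_j$ and let $k\ge j$. Apply Proposition \ref{short} to each $w^{s',\zeta_K}$ and sum the squares over $K\subset I$. This gives
\begin{equation}\label{cauchy}
|\Psi_{k+1}X-\Psi_kX|_{2,I}\le c\,\omega(h_k)\,y_k,\qquad y_k:=\|X\|_I+|\Psi_kX|_{2,I}.
\end{equation}
In particular $y_{k+1}\le(1+c\,\omega(h_k))y_k$. Proposition \ref{short} also gives $|\Psi_jX|_{2,I}\le c\,\omega(h_j)\|X\|_I$. Since $\sum_{k\ge j}\omega(h_k)\le c\,\vartheta(h_j)<\infty$, we obtain $y_k\le c\|X\|_I$, uniformly in $j$ and $k$.

With $j=0$, \eqref{cauchy} now shows that $\Psi_k$ converges in operator norm to some $\Psi$. For general $j$ it shows that $|\Psi X|_{2,I}\le c\,\vartheta(h_j)\|X\|_I$. If $X$ vanishes on an interval, then $\Psi_kX$ vanishes on all cells of $\pi_k$ contained in it, so $\Psi$ is local. An arbitrary interval $I$ with $h_{j+1}<\mu(I)\le h_j$ is covered by at most two cells of $\pi_j$. As $\vartheta(2h)\le\sqrt2\,\vartheta(h)$, the stated estimate follows, and $\Psi$ is a gain.

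Finally, suppose that $X=X^{s,\xi}$ on $[s,T]$. By Proposition \ref{opt}, $\Psi_kX=w^{s,\xi}$ on all cells of $\pi_k$ contained in $[s,T]$. Letting $k\to\infty$ gives \eqref{rep}.
\end{proof}

\section{Necessity of the Riccati Equation}

The Riccati equation has three unknowns $(P,L,K)$. With
\[
\Sigma=R+D^*KD,\qquad\Gamma=B^*P+D^*L+D^*KC+S,
\]
it reads formally
\begin{equation}\label{ric}
\dot P+PA+A^*P+L^*C+C^*L+C^*KC+Q-\Gamma^*\Sigma^{-1}\Gamma=0,\qquad P(T)=G .
\end{equation}
Here $L$ and $K$ are tied to $P$ by the It\^o rule
\[
\frac d{ds}\ip{PX}X=\ip{\dot PX}X+2\ip{PX}{X_0}+2\ip{LX}{X_1}+\ip{KX_1}{X_1}.
\]
For a random matrix $P$, one has $K=P$, and $L$ is the martingale integrand of $P$. For $P=\E$ and $\cF_0$ trivial, one has $K=L=0$. To give \eqref{ric} a precise meaning, put
\begin{align}
\cH(X,u)&=\ell(X,u)+2\ip{PX}{AX+Bu}+2\ip{LX}{CX+Du}+\ip{K(CX+Du)}{CX+Du}\notag\\
&=\cH(X,0)+2\ip{\Gamma X}u+\ip{\Sigma u}u .\label{ham}
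\end{align}

\begin{definition}\label{def-ric}
A \emph{strongly regular solution} of \eqref{ric} on $[t,T]$ consists of uniformly bounded self-adjoint operator processes $P,K$ and a gain $L$ with the following properties. First, $P(T)=G$ and $\Sigma\ge\delta'\Id$ a.e.\ for some $\delta'>0$. Second, for each $X\in\cX[t,T]$ the function $\ip{PX}X$ is absolutely continuous on $[t,T]$, and
\begin{equation}\label{weak}
\frac d{ds}\ip{PX}X=2\ip{PX}{X_0}+2\ip{LX}{X_1}+\ip{KX_1}{X_1}-\fF(X)\quad\text{a.e.},
\end{equation}
where $\fF(X)=\cH(X,0)-\ip{\Sigma^{-1}\Gamma X}{\Gamma X}$.
\end{definition}

Lemma \ref{LK} below shows that $P$ determines $L$ and $K$. Together with Theorem \ref{feedback}, the next result shows that uniform convexity forces \eqref{ric} to be solvable in the Dini case.

\begin{theorem}\label{nec}
Let {\rm(H1)} and {\rm(H3)} hold, and suppose that a gain $\Psi=(\Theta,\Upsilon)$ satisfies \eqref{rep}. Then \eqref{ric} has a strongly regular solution in which $P$ is the value operator, $\Theta=-\Sigma^{-1}\Gamma$ and $\Upsilon=L+K(C+D\Theta)$.
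\end{theorem}

\begin{proof}
Fix $X\in\cX[t,T]$ and put
\[
\beta=X_0-(A+B\Theta)X\in L^1,\qquad\gamma=X_1-(C+D\Theta)X\in L^2 .
\]
For a cell $I=[s,r]$ of $\pi_k$, let $(X^I,u^I,Y^I,Z^I)$ be the optimal quadruple of $(s,X(s))$, restricted to $I$. Put
\[
\widetilde X^I=X-X^I,\qquad n_I=|\beta|_{1,I}+|\gamma|_{2,I},\qquad\gamma_I=\int_I\gamma\,dW .
\]
By \eqref{rep}, $\widetilde X^I$ solves \eqref{closed} with zero initial value. Hence $\|\widetilde X^I\|_I\le c\,n_I$. As $k\to\infty$,
\begin{equation}\label{small}
\max_In_I\to0,\qquad\sum_I|\beta|_{1,I}^2\to0,\qquad\sum_In_I^2\le2|\beta|_1^2+2|\gamma|_2^2 .
\end{equation}

\emph{Step 1: stationarity.} On $I$ we have $PX-Y^I=P\widetilde X^I$ and $\Psi X-(u^I,Z^I)=\Psi\widetilde X^I$. Since $\Psi$ is a gain,
\begin{equation}\label{conv}
\max_I\sup_I\|PX-Y^I\|\to0,\qquad\sum_I|\Psi X-(u^I,Z^I)|_{2,I}^2\to0 .
\end{equation}
Each $Y^I$ is continuous on the closed cell $I$, so $PX$ is continuous in $H_T$. Taking for $X$ a martingale shows that $P$ is an operator process. Passing to the limit in \eqref{stat} gives
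\begin{equation}\label{stat2}
(B^*P+D^*\Upsilon+S+R\Theta)X=0 .
\end{equation}

\emph{Step 2: construction of $K$.} Define the additive interval function
\[
\Phi([s,r])=\ip{PX}X\Big|_s^r+\int_s^r\ell(X,\Theta X)\,d\tau .
\]
On a cell $I=[s,r]$ of $\pi_k$, substitute $X=X^I+\widetilde X^I$. The part quadratic in $X^I$ vanishes, by \eqref{dual} with $(X',u')=(X^I,u^I)$. The mixed part is given by \eqref{dual} with $(X',u')=(\widetilde X^I,\Theta\widetilde X^I)$. For the remaining part, (H1) and the definition of a gain give numbers $\e_k\to0$, independent of $I$, such that
\[
\|\widetilde X^I(r)-\gamma_I\|\le|\beta|_{1,I}+\e_kn_I,\qquad\int_I|\ell(\widetilde X^I,\Theta\widetilde X^I)|\,d\tau\le\e_kn_I^2 .
\]
Consequently
\begin{equation}\label{cell}
\Phi(I)=2\int_I\big[\ip{Y^I}\beta+\ip{Z^I}\gamma\big]d\tau+\ip{P(r)\gamma_I}{\gamma_I}+e_I,
\end{equation}
where $|e_I|\le c\,n_I(|\beta|_{1,I}+\e_kn_I)$. By \eqref{small}, $\sum_I|e_I|\to0$.

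Let $K_k$ be the self-adjoint operator on $L^2[t,T]$ with quadratic form $\gamma\mapsto\sum_{I=[s,r]\in\pi_k}\ip{P(r)\gamma_I}{\gamma_I}$. It does not depend on $X$, its norm is at most $\sup\|P\|$, and it commutes with $\mathbf 1_I$ for each cell $I$ of $\pi_j$, $j\le k$. A subsequence converges in the weak operator topology to a self-adjoint $K$. This limit commutes with the indicators of all cells, hence with all bounded Borel functions of time.

Extend $K$ by zero on the orthogonal complement of the adapted functions in $L^2(t,T;H_T)$. On this space, a bounded operator commuting with all bounded scalar functions is multiplication by a bounded measurable family of operators \cite[Part II, Chapter 2]{Dixmier}. So $K$ is a uniformly bounded self-adjoint operator process.

Sum \eqref{cell} over the cells of $\pi_k$ inside a fixed cell $I$ of $\pi_j$. Letting $k\to\infty$ along the subsequence and using \eqref{conv}, we find
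\begin{equation}\label{Phi}
\Phi(I)=\int_I\big[2\ip{PX}\beta+2\ip{\Upsilon X}\gamma+\ip{K\gamma}\gamma\big]d\tau .
\end{equation}
By additivity and continuity, this holds for every interval.

\emph{Step 3: the equation.} Define the gain $L=\Upsilon-K(C+D\Theta)$. Then \eqref{stat2} says $\Gamma+\Sigma\Theta=0$. After inserting the definitions of $\beta$ and $\gamma$, \eqref{Phi} becomes \eqref{weak} with $\cH(X,\Theta X)$ in place of $\fF(X)$. By \eqref{ham},
\begin{equation}\label{square}
\cH(X,u)-\cH(X,\Theta X)=\ip{\Sigma(u-\Theta X)}{u-\Theta X}.
\end{equation}
Given $v\in L^2[t,T]$, solve \eqref{closed} with $X(t)=0$, $\beta=Bv$, $\gamma=Dv$, and put $u=\Theta X+v$. Then $X$ is the state generated by $(0,u)$, so $|v|_2\le c|u|_2$. Integration gives
\[
\int_t^T\ip{\Sigma v}v\,d\tau=J^0(t,0;u)\ge\delta|u|_2^2\ge\delta c^{-2}|v|_2^2 .
\]
By separability, $\Sigma\ge\delta c^{-2}\Id$ a.e. Hence $\Theta=-\Sigma^{-1}\Gamma$ and $\cH(X,\Theta X)=\fF(X)$.
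\end{proof}

\section{Sufficiency of the Riccati Equation}

We start by recovering $L$ and $K$ from $P$.

\begin{lemma}\label{LK}
Let {\rm(H1)} hold and let $(P,L,K)$ be a strongly regular solution. For $X\in\cX[t,T]$ and $\gamma\in L^2[t,T]$, with sums over the cells $I=[s,r]$ of $\pi_k$,
\begin{equation}\label{LKformula}
\int_t^T\ip{K\gamma}\gamma\,d\tau=\lim_k\sum_I\ip{P(r)\gamma_I}{\gamma_I},\qquad
\int_t^T\ip{LX}\gamma\,d\tau=\lim_k\sum_I\ip{P(r)X(s)}{\gamma_I}.
\end{equation}
\end{lemma}

\begin{proof}
The map $\Xi=(\sqrt a\,\Id,L,\Gamma)$ is a gain, and the bilinear form of $\fF$ satisfies $|\fF(X,X')|\le c\|\Xi X\|\,\|\Xi X'\|$ a.e. On $I$, let $M^I=\int_s^\cdot\gamma\,dW$, and let $\xi^I$ be the constant process $X(s)$. By \eqref{weak} and polarization,
\begin{align*}
\ip{P(r)\gamma_I}{\gamma_I}&=\int_I\big[\ip{K\gamma}\gamma+2\ip{LM^I}\gamma-\fF(M^I)\big]d\tau,\\
\ip{P(r)X(s)}{\gamma_I}&=\int_I\big[\ip{L\xi^I}\gamma-\fF(\xi^I,M^I)\big]d\tau .
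\end{align*}
The sums $\sum_I\|M^I\|_I^2$ and $\sum_I\|X-\xi^I\|_I^2$ are bounded in $k$. Since $\Xi$ is a gain, $\sum_I|\Xi M^I|_{2,I}^2\to0$ and $\sum_I|\Xi X-\Xi\xi^I|_{2,I}^2\to0$. Summing the two identities over $I$ proves \eqref{LKformula}.
\end{proof}

Given a strongly regular solution, define the gains $\Theta=-\Sigma^{-1}\Gamma$ and $\Upsilon=L+K(C+D\Theta)$. The inhomogeneous terms define a bounded linear functional on $\cX[t,T]$,
\[
\lambda(X)=\ip g{X(T)}+\int_t^T\big[\ip{Pb+q}X+\ip\rho{\Theta X}+\ip\sigma{\Upsilon X}\big]d\tau .
\]
By Lemma \ref{gain}(i) and duality, there are unique $\eta^0\in H_t$, $\eta\in L^\infty[t,T]$ and $\zeta\in L^2[t,T]$ such that
\begin{equation}\label{eta}
\lambda(X)=\ip{\eta^0}\xi+\int_t^T\big[\ip\eta\beta+\ip\zeta\gamma\big]d\tau
\end{equation}
for every solution of \eqref{closed} on $[t,T]$. We can now state the main theorem.

\begin{theorem}\label{main}
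Let {\rm(H1)} hold, and consider the following statements.
\begin{itemize}
\item[\rm(a)] The cost is uniformly convex, that is, {\rm(H3)} holds.
\item[\rm(b)] {\rm(H3)} holds and some gain satisfies \eqref{rep}.
\item[\rm(c)] Equation \eqref{ric} has a strongly regular solution on $[t,T]$.
\end{itemize}

{\rm(i)} Statements {\rm(b)} and {\rm(c)} are equivalent. If {\rm(H2)} holds with a Dini modulus, all three statements are equivalent.

{\rm(ii)} Under {\rm(c)} the solution is unique. For every $\xi\in H_t$, Problem {\rm(OLQ)} has the unique optimal control
\[
u^*=\Theta X^*+\varphi,\qquad\varphi=-\Sigma^{-1}\big[B^*\eta+D^*(\zeta+K\sigma)+\rho\big],
\]
where $X^*$ solves \eqref{closed} on $[t,T]$ with $\beta=B\varphi+b$ and $\gamma=D\varphi+\sigma$. The value is
\[
V(t,\xi)=\ip{P(t)\xi+2\eta^0}\xi+\int_t^T\big[\ip{K\sigma}\sigma+2\ip\eta b+2\ip\zeta\sigma-\ip{\Sigma\varphi}\varphi\big]d\tau .
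\]

{\rm(iii)} If {\rm(H2)} holds with $\omega(h)=\sqrt h$ and {\rm(H3)} holds, then $L,\Theta,\Upsilon$ are operator processes of norm at most $c\sqrt a$. In that case $(\eta,\zeta)$ is the adapted solution of
\[
d\eta=-\big[(A+B\Theta)^*\eta+(C+D\Theta)^*\zeta+\Upsilon^*\sigma+\Theta^*\rho+Pb+q\big]d\tau+\zeta\,dW,\qquad\eta(T)=g,
\]
and $\eta^0=\eta(t)$.
\end{theorem}

\begin{proof}
Theorem \ref{nec} gives (b)$\Rightarrow$(c). For a Dini modulus, Theorem \ref{feedback} gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(a) is trivial.

Assume (c). Let $X$ solve the state equation from $(s,\xi)$, $s\in[t,T]$, and put $v=u-\Theta X$. By Lemma \ref{gain}(i), the map $u\mapsto v$ is a bijection of $L^2[s,T]$. Integrating \eqref{weak} and using \eqref{square} gives
\begin{equation}\label{complete}
\begin{split}
&\ip{GX(T)}{X(T)}+\int_s^T\ell(X,u)\,d\tau\\
&\quad=\ip{P(s)\xi}\xi+\int_s^T\big[\ip{\Sigma v}v+2\ip{PX}b+2\ip{\Upsilon X+KDv}\sigma+\ip{K\sigma}\sigma\big]d\tau .
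\end{split}
\end{equation}
First let $b=\sigma=0$. For $\xi=0$, Lemma \ref{gain}(i) gives $|u|_2\le c|v|_2$, so (H3) holds. For general $\xi$ we obtain $V^0(s,\xi)=\ip{P(s)\xi}\xi$ and $u^{s,\xi}=\Theta X^{s,\xi}$. Thus $P$ is unique, and so are $L$ and $K$ by Lemma \ref{LK}.

Next take $u=u^{s,\xi}$, $b=0$ and $\sigma=\theta\gamma$ in \eqref{complete}, where $\theta\in\R$. Then $v=O(\theta)$. At $\theta=0$, the derivative of the left side is $2\int\ip{Z^{s,\xi}}\gamma$ by \eqref{dual}, and that of the right side is $2\int\ip{\Upsilon X^{s,\xi}}\gamma$. Since $\gamma$ is arbitrary, \eqref{rep} holds. This completes (i).

For general data and $s=t$, \eqref{complete} gives
\[
J(t,\xi;u)=\ip{P(t)\xi}\xi+2\lambda(X)+\int_t^T\big[\ip{\Sigma v}v+2\ip{D^*K\sigma+\rho}v+\ip{K\sigma}\sigma\big]d\tau .
\]
Apply \eqref{eta} with $\beta=Bv+b$ and $\gamma=Dv+\sigma$. Then $J(t,\xi;u)$ equals the claimed value plus $\int_t^T\ip{\Sigma(v-\varphi)}{v-\varphi}\,d\tau$. This proves (ii).

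In (iii) we have $\vartheta(h)=2\sqrt h$. By uniqueness, $(\Theta,\Upsilon)$ is the gain of Theorem \ref{feedback}. Lemma \ref{gain}(iii) gives the bound for $\Theta$ and $\Upsilon$, and hence for $L$. The backward equation is then well posed, and It\^o's product rule shows that its solution satisfies \eqref{eta}.
\end{proof}

\section{Sharpness of the Conditions on the Modulus}

In this section $t=0$, $T=1$ and $n=m=d=1$. We consider
\begin{equation}\label{model}
dX=u\,dW,\qquad J^0(s,\xi;u)=\ip{GX(1)}{X(1)}+\int_s^1\|u\|^2d\tau,\qquad G=2N^{-1}-\Id,
\end{equation}
where $N$ is self-adjoint on $H_1$ and $\|N-\Id\|\le\frac12$. Then $G\ge\frac13\Id$, so (H1) holds with $a=1$ and (H3) holds with $\delta=1$. Also $\|[G,\E^I]\|\le8\|[N,\E^I]\|$. As $u$ varies, $X(1)$ runs through all $z\in H_1$ with $\E_sz=\xi$, and
\begin{equation}\label{modelcost}
J^0(s,\xi;u)=2\ip{N^{-1}z}z-\|\xi\|^2 .
\end{equation}

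\begin{theorem}\label{sharp}
Let $\cF_0$ be trivial, and let $\omega$ be a modulus with $\int_0^1\omega(h)\,dh/h=\infty$. There is a problem \eqref{model}, with $G-\Id$ compact, that satisfies {\rm(H1)--(H3)} with this modulus and for which $s\mapsto V^0(s,1)$ is not absolutely continuous. For this problem:

{\rm(i)} equation \eqref{ric} has no strongly regular solution on $[0,1]$;

{\rm(ii)} no local linear map $\Theta:\cX[0,1]\to L^2[0,1]$ satisfies both $u^{s,\xi}=\Theta X^{s,\xi}$ for all $(s,\xi)$ and the closed-loop estimate $|u|_2\le c\,|u-\Theta\int_0^\cdot u\,dW|_2$ for all $u$. In particular, no gain generates the optimal controls.
\end{theorem}

For the proof, identify $\cE=\R\oplus L^2(0,1)$ with a subspace of $H_1$ through $(x,\phi)\mapsto x+\int_0^1\phi\,dW$. Here $L^2(0,1)$ consists of deterministic functions. This subspace reduces every $\E_s$ and $\E^I$, and on it
\[
\E_s(x,\phi)=(x,\mathbf 1_{[0,s]}\phi),\qquad(\Id-\E^I)(x,\phi)=(0,\mathbf 1_I\phi)=:\mathbf 1_I(x,\phi).
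\]
An operator $F$ on $\cE$ is \emph{causal} if $\E_sF=\E_sF\E_s$ for all $s$. Let $\cM\subset\cE$ be the Banach space with norm
\[
\|z\|_\cM=\|z\|+\sup_I\frac{\|\mathbf 1_Iz\|}{\omega(|I|)},
\]
and let $\|F\|_\omega$ be the norm of $F:\cE\to\cM$. We use the same terms for operators on the summand $L^2(0,1)$. Let $\chi_\nu$ be the $\nu$th Rademacher function, which is constant on dyadic intervals of length $2^{-\nu}$.

The next lemma halves the support of a function, up to a small error, by a causal operator that is almost orthogonal.

\begin{lemma}\label{rotate}
Suppose that $\omega$ is not a Dini modulus. Let $\psi\in L^2(0,1)$ and $\epsilon>0$. For all large $\nu$ there is a causal operator $U$ on $L^2(0,1)$ with a bounded causal inverse such that $U$ is bounded for $\|\cdot\|_\cM$, $U-\Id$ is compact, and
\[
\|UU^*-\Id\|_\omega\le\epsilon,\qquad\big\|U^{-1}\psi-2^{-1/2}(1+\chi_\nu)\psi\big\|\le\epsilon .
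\]
\end{lemma}

\begin{proof}
Put $\omega_k=\omega(2^{-k})$ and $\alpha_k=\omega_k-2^{-1/2}\omega_{k-1}$ for $k\ge1$. Since $\omega$ is a modulus and $\sum\omega_k=\infty$,
\begin{equation}\label{alpha}
0\le\alpha_k\le\omega_k,\qquad\sum_{k=1}^j2^{k/2}\alpha_k\le2^{j/2}\omega_j,\qquad\sum_k\alpha_k=\infty ;
\end{equation}
the middle sum telescopes. Let
\[
(\Lambda_k\phi)(s)=\int_0^s2^ke^{-2^k(s-\tau)}\phi(\tau)\,d\tau .
\]
These operators are causal and compact, and they converge strongly to $\Id$. Being averages of truncated translations, they are contractions for both $\|\cdot\|$ and $\|\cdot\|_\cM$. Set
\[
\Lambda=\theta\sum_{k=k_1}^{k_2}\alpha_k\Lambda_k,\qquad\theta=\frac\pi4\Big(\sum_{k=k_1}^{k_2}\alpha_k\Big)^{-1}.
\]
By \eqref{alpha} we may let $k_1,k_2\to\infty$ in such a way that $\theta\to0$. Then $\Lambda\to\frac\pi4\Id$ strongly, and $\Lambda$ has norm at most $\pi/4$ in both spaces.

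We claim that $\|\Lambda-\Lambda^*\|_\omega\le c\theta$, with $c$ depending only on $\omega$. Let $2^{-j-1}<|I|\le2^{-j}$. Both $\Lambda_k$ and $\Lambda_k^*$ map $L^2$ into $L^\infty$ with norm at most $2^{k/2}$. By \eqref{alpha}, the terms with $k\le j$ therefore contribute at most $2\theta\omega_j$ to $\|\mathbf 1_I(\Lambda-\Lambda^*)\|$. The terms with $k>j$ form the compression to $(0,1)$ of a Fourier multiplier on $\R$. Its symbol is bounded in absolute value by
\[
\theta\sum_{k>j}\alpha_k\frac{2\cdot2^k|y|}{4^k+y^2}\le2\theta\omega_j\sum_k\min\Big\{\frac{|y|}{2^k},\frac{2^k}{|y|}\Big\}\le8\theta\omega_j .
\]
Since $\omega_j\le\sqrt2\,\omega(|I|)$, and since $I=[0,1]$ is allowed, the claim follows.

Regard $\chi_\nu$ as a multiplication operator, and put
\[
\cA=\chi_\nu\Lambda-\Lambda\chi_\nu,\qquad U=e^{-\cA}.
\]
The operator $\cA$ is causal and compact, and its norm is at most $\pi/2$ in both spaces. This gives the qualitative properties of $U$. Furthermore,
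\[
\cA+\cA^*=\chi_\nu(\Lambda-\Lambda^*)-(\Lambda-\Lambda^*)\chi_\nu,\qquad
UU^*-\Id=-\int_0^1e^{-\tau\cA}(\cA+\cA^*)e^{-\tau\cA^*}d\tau .
\]
Hence $\|UU^*-\Id\|_\omega\le2e^\pi c\theta$ for every $\nu$. Fix $k_1,k_2$ so that this bound is at most $\epsilon$, and so that $(\cos\Lambda)\psi$ and $(\sin\Lambda)\psi$ are both within $\epsilon/3$ of $2^{-1/2}\psi$.

For fixed $\phi$ we have $\chi_\nu\phi\to0$ weakly, so $\Lambda\chi_\nu\phi\to0$ in norm. As $\chi_\nu^2=1$, for fixed $\phi,\phi'$ we get
\[
\cA(\phi+\chi_\nu\phi')=-\Lambda\phi'+\chi_\nu\Lambda\phi+o(1),\qquad\nu\to\infty .
\]
Apply this repeatedly to each term of the exponential series, which converges uniformly in $\nu$. We find $U^{-1}\psi=(\cos\Lambda)\psi+\chi_\nu(\sin\Lambda)\psi+o(1)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
All operators $N$ below equal $\Id$ on $\cE^\perp$. Let $e=(1,0)\in\cE$ be the constant random variable $1$, and let $N_{[s]}$ be the compression of $N$ to $H_s$. By \eqref{modelcost}, $V^0(s,1)=2f_N(s)-1$, where
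\[
f_N(s)=\min\{\ip{N^{-1}z}z:\E_sz=e\}=\ip{N_{[s]}^{-1}e}e .
\]
If $N$ and $N'$ are within $\frac12$ of $\Id$, then
\begin{equation}\label{lip}
\sup_s|f_N(s)-f_{N'}(s)|\le4\|N-N'\| .
\end{equation}
Suppose that $N=FF^*$ on $\cE$, with $F$ and $F^{-1}$ causal. For $z\in\cE$ we have $\ip{N^{-1}z}z=\|F^{-1}z\|^2$, and the constraint is equivalent to $\E_sF^{-1}z=\E_sF^{-1}e$. Thus
\begin{equation}\label{factor}
f_N(s)=\|\E_sF^{-1}e\|^2 .
\end{equation}

Let $\kappa=1/10$, $\nu_0=0$, $\psi_0=\widetilde\psi_0=\mathbf 1_{[0,1]}$, and $F_0(x,\phi)=(x,\phi-\kappa x\psi_0)$. Since $\psi_0\in\cM$, the operator $F_0$ is bounded on $\cM$. Moreover $N_0=F_0F_0^*$ satisfies $\|N_0-\Id\|_\omega<\infty$ and $\|N_0-\Id\|<\frac14$.

For $i\ge1$, apply Lemma \ref{rotate} to $\psi_{i-1}$ and a number $\epsilon_i\in(0,1)$. We obtain $\nu_i>\nu_{i-1}$ and $U_i$, which we extend by the identity on $\R$. Put
\[
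F_i=F_{i-1}U_i,\quad N_i=F_iF_i^*,\quad\psi_i=2^{-1/2}(1+\chi_{\nu_i})\psi_{i-1},\quad\widetilde\psi_i=U_i^{-1}\widetilde\psi_{i-1}.
\]
Then $F_i$ is bounded on $\cM$, $F_i^{-1}e=(1,\kappa\widetilde\psi_i)$, and
\[
N_i-N_{i-1}=F_{i-1}(U_iU_i^*-\Id)F_{i-1}^*,\qquad
\|\widetilde\psi_i-\psi_i\|\le\frac{\|\widetilde\psi_{i-1}-\psi_{i-1}\|}{\sqrt{1-\epsilon_i}}+\epsilon_i .
\]
We can therefore choose the $\epsilon_i$ successively so small that
\[
\|N_i-N_{i-1}\|_\omega\le2^{-i-\nu_{i-1}}\kappa^2/64,\qquad\|\widetilde\psi_i-\psi_i\|<\tfrac12 .
\]
Let $N=\lim N_i$. All $N_i$ and $N$ are within $\frac12$ of $\Id$, the operator $N-\Id$ is compact, and $\|N-N_i\|\le2^{-\nu_i}\kappa^2/64$. Also $\|N-\Id\|_\omega<\infty$. Since $\|[N,\E^I]\|\le2\|\mathbf 1_I(N-\Id)\|$, condition (H2) holds.

Now $\psi_i=2^{i/2}\mathbf 1_{O_i}$, where $O_i=\{\chi_{\nu_1}=\dots=\chi_{\nu_i}=1\}$. This set has measure $2^{-i}$ and consists of at most $2^{\nu_i}$ intervals. By \eqref{factor}, the increments of $f_{N_i}$ over these intervals add up to $\kappa^2\int_{O_i}\widetilde\psi_i^2\ge\kappa^2/4$. By \eqref{lip}, those of $f_N$ add up to at least
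\[
\kappa^2/4-8\cdot2^{\nu_i}\|N-N_i\|\ge\kappa^2/8 .
\]
As $|O_i|\to0$, the function $V^0(\cdot,1)$ is not absolutely continuous.

(i) For a strongly regular solution, $V^0(s,1)=\ip{P(s)1}1$ by \eqref{complete}. This function would be absolutely continuous by Definition \ref{def-ric}.

(ii) Suppose that such a $\Theta$ exists. Let $u_s$ be $u^{s,1}$ extended by zero to $[0,1]$, and let $X^{(s)}=1+\int_0^\cdot u_s\,dW$. By locality, $u_s-\Theta X^{(s)}=-\mathbf 1_{[0,s]}\Theta1$. For $s<r$ we have $V^0(r,1)=J^0(s,1;u_r)$. So \eqref{euler} and the closed-loop estimate give
\[
0\le V^0(r,1)-V^0(s,1)=J^0(s,0;u_r-u_s)\le c|u_r-u_s|_2^2\le c\int_s^r\|\Theta1\|^2d\tau .
\]
This again implies absolute continuity, a contradiction. Every gain satisfies the closed-loop estimate, by Lemma \ref{gain}(i).
\end{proof}

A modulus either is $O(\sqrt h)$ or satisfies $\omega(h)/\sqrt h\to\infty$ as $h\to0$. In the second case unbounded gains cannot be avoided.

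\begin{proposition}\label{unbounded}
Let $H_0$ be infinite-dimensional, and let $\omega$ be a modulus with $\omega(h)/\sqrt h\to\infty$ as $h\to0$. There is a problem \eqref{model} satisfying {\rm(H1)--(H3)} with this modulus such that no family of bounded operators $\Theta(s)$ satisfies $u^{0,\xi}=\Theta X^{0,\xi}$ a.e.\ for every $\xi\in H_0$.
\end{proposition}

\begin{proof}
Choose $\nu_1<\nu_2<\cdots$ with $\#\{j:\nu_j\le k\}\le2^k\omega(2^{-k})^2$ for all $k$. Let $\Delta:H_0\to L^2(0,1)$ be the isometry that sends an orthonormal basis $(e_j)$ to $(\chi_{\nu_j})$. On a dyadic interval $I$ of length $2^{-k}$, the functions $\chi_\nu$ with $\nu\le k$ are constant. The others are orthogonal there to each other and to the constants. Hence
\[
\|\mathbf 1_I\Delta\|^2\le2^{-k}\big(1+\#\{j:\nu_j\le k\}\big).
\]
Covering any interval by two dyadic ones of comparable length gives $\|\mathbf 1_I\Delta\|\le c\,\omega(|I|)$.

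On $H_0\oplus L^2(0,1)\subset H_1$ put $F(\xi,\phi)=(\xi,\phi-\Delta\xi/10)$ and $N=FF^*$, and let $N=\Id$ on the orthogonal complement. Then $\|[N,\E^I]\|\le c\|\mathbf 1_I\Delta\|$, so (H2) holds. By \eqref{modelcost}, $u^{0,\xi}=-\Delta\xi/10$, and so $\|X^{0,\xi}(s)\|\le2\|\xi\|$.

If bounded operators $\Theta(s)$ existed, then for a.e.\ $s$ we would have $|(\Delta\xi)(s)|\le20\|\Theta(s)\|\,\|\xi\|$ for all of the countably many vectors $\xi=\sum_{j\le k}\pm e_j$. The signs $\chi_{\nu_j}(s)$ give $k\le20\|\Theta(s)\|\sqrt k$ for all $k$, which is impossible.
\end{proof}

\section{Examples}

The first example lists interactions covered by Theorem \ref{main}. The second writes \eqref{ric} in matrix form and recovers the theorem of \cite{Sun}.

\begin{example}
The estimate $\|[M,\E^I]\|\le c\,\omega(|I|)$ is preserved by sums, products, adjoints and bounded inverses. It holds for the following operators on $H_s$ and all $I\subset[0,s]$.

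(a) Deterministic matrices commute with $\E^I$. So do bounded operators that act on the $\cF_0$-variable alone, such as interactions between labels of agents. No compactness is needed.

(b) Let $\mathcal G=\mathcal G_0\vee\sigma(\int_0^r\phi\,dW;r\le s)$, where $\mathcal G_0\subset\cF_0$ and $\phi$ is a bounded deterministic matrix function. Then $\E[\,\cdot\,|\mathcal G]$ commutes with $\E^I$. Indeed, factor $H_s$ into the parts generated outside and inside $I$. The first operator is a tensor product of two conditional expectations, while $\E^I=\Id\otimes\E$. This covers $\E$, conditioning on a common noise, and the delayed expectation $\E_{(s-h)^+}$.

(c) Let $M(W)$ be a bounded matrix functional of the path up to time $s$, with a concave modulus of continuity $\varpi$ for the supremum norm. Let $W^I$ be the path with its increments on $I$ set to zero, and put $M'=M(W)-M(W^I)$. Multiplication by $M(W^I)$ commutes with $\E^I$. Since $\varpi(xy)\le(1+x)\varpi(y)$,
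\[
\|[M(W),\E^I]\|\le2\big\|\E^I|M'|^2\big\|_\infty^{1/2}\le2\big(\E\,\varpi(\sup|W-W^I|)^2\big)^{1/2}\le c\,\varpi(\sqrt{|I|}).
\]
The modulus $\omega(h)=\varpi(\sqrt h)$ is Dini when $\int_0^1\varpi(x)\,dx/x<\infty$.

In particular, uniform convexity is equivalent to the strongly regular solvability of \eqref{ric} whenever every coefficient is a finite sum of operators
\[
\xi\mapsto M_j(s,W)\,\E\big[\widetilde M_j(s,W)\xi\,\big|\,\mathcal G^j_s\big].
\]
Here the weights are bounded, nonanticipative and uniformly H\"older in the path, and the $\mathcal G^j_s$ are filtrations of type (b). The conditional expectations need not commute with each other, and the weights need not be adapted to any $\mathcal G^j$.
\end{example}

\begin{example}
Let $d=1$, let $\cF_0$ be trivial, and let $\Pi_k$ be the projection onto the $k$th Wiener chaos. Suppose that (H1) holds and that each coefficient has the form $M=\sum_{k\ge0}M_k\Pi_k$ with deterministic matrices $M_k$. All commutators in (H2) vanish. We claim that (H3) holds if and only if the chain
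\begin{equation}\label{chain}
\left\{\begin{aligned}
&\dot P_k+P_kA_k+A_k^\top P_k+C_k^\top P_{k+1}C_k+Q_k-\Gamma_k^\top\Sigma_k^{-1}\Gamma_k=0,\qquad P_k(T)=G_k,\\
&\Gamma_k=B_k^\top P_k+D_k^\top P_{k+1}C_k+S_k,\qquad\Sigma_k=R_k+D_k^\top P_{k+1}D_k,\qquad k\ge0,
\end{aligned}\right.
\end{equation}
has a symmetric solution on $[t,T]$ with $P_k$ bounded and $\Sigma_k$ positive definite, uniformly in $k$ and in time.

Given such a solution, put $P=\sum P_k\Pi_k$, $K=\sum P_{k+1}\Pi_k$ and $L=0$. The process $\Pi_kX$ has drift $\Pi_kX_0$ and diffusion coefficient $\Pi_{k-1}X_1$, where $\Pi_{-1}=0$. It\^o's formula and summation over $k$ give \eqref{weak}, so (H3) holds.

Conversely, assume (H3), and let $(P,L,K)$ be given by Theorem \ref{main}. Fix $s\in[t,T]$ with $s>0$. Let $O$ be an orthogonal operator on the scalar space $L^2(\cF_s)$ that preserves each chaos. Extend it by the identity on the factor generated by the later increments of $W$. It then commutes with the coefficients and with stochastic integration on $[s,T]$, so $V^0(s,O\xi)=V^0(s,\xi)$. Thus $P(s)$ commutes with every such $O$, which forces $P(s)=\sum P_k(s)\Pi_k$ for symmetric matrices $P_k(s)$.

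Testing \eqref{weak} with processes that are constant after a positive time shows that each $P_k$ is locally absolutely continuous for $s>0$. Formula \eqref{LKformula} then gives $L=0$ and $K=\sum P_{k+1}\Pi_k$, and the same test processes give \eqref{chain}. If $t=0$, the bound $|\dot P_k|\le ca$ extends the solution to $s=0$.

For coefficients $M+\bar M\E$ we have $M_0=M+\bar M$ and $M_k=M$ for $k\ge1$. Now $O$ may be any orthogonal operator that fixes the constants, so $P_k=P_1$ for all $k\ge1$. The chain reduces to two equations, for $P_1$ and $P_0$. These are the Riccati equations of \cite{Yong,Sun}, and the claim becomes the equivalence in \cite[Theorem 5.2]{Sun}.
\end{example}

\end{document}
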